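# ON THE COST OF EXACT SIMULTANEOUS BANDS FOR SEQUENTIAL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Summary.** Isogai proved that a recursive kernel density estimator is asymptotically normal at a fixed point whenever the random sample size satisfies $N(t)/\tau(t)\to\theta>0$ in probability. We determine when this theorem has a counterpart for the maximal deviation over a cube. We take a Lipschitz second-order kernel with compact support, regularly varying undersmoothing bandwidths $h_n$, step sizes asymptotic to $a/n$, and a $C^2$ density that is positive on the cube. The variance is then of order $B_n/(nh_n^p)$ for an explicit factor $B_n$, and we assume $\limsup B_n/\log n<1$. We show that the normalized maximal deviation has a Gumbel limit for all such $N(t)$ if and only if $\liminf B_n/\log n>0$, and we give estimators with this property. Otherwise, and in particular for Isogai's bounded $B_n$, the limit still holds for $N(t)=[\theta\tau(t)]$ with discrete $\theta$. But every uncountable Borel set of positive numbers then carries a $\theta$ for which $[\theta\tau(t)]$ is a stopping rule and the coverage of the Gumbel bands tends to zero.

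*Key words and phrases.* Recursive kernel estimator, stopping rule, Anscombe's theorem, maximal deviation, lower bound.

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are independent observations on $(\Omega,\mathcal F,P)$ from an unknown density $f$ on $R^p$, and that $f$ is to be estimated from the first $N(t)$ of them. The usual assumption on the random sample size is

$$N(t)/\tau(t)\to\theta\quad\text{in probability as }t\to\infty,\tag{1.1}$$

where $\tau(t)\to\infty$ are constants and $\theta$ is a positive random variable. The central limit theorem under (1.1) is due to Anscombe [3] for constant $\theta$, to Rényi [20] for discrete $\theta$, and to Blum, Hanson and Rosenblatt [7] in general. Abstract versions are given in Aldous [2] and Berti et al. [4]. Density estimation at one point developed in the same way. After the work of Carroll [10] and Stute [22], Isogai treated discrete $\theta$ in [16] and arbitrary $\theta$ in [17].

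A confidence band requires the limit law of the maximal deviation instead. For nonrandom sample sizes this goes back to Bickel and Rosenblatt [5]; see also Giné and Nickl [15]. We know of no published result on the maximal deviation under (1.1).

We study the estimators

$$f_0=K,\qquad f_n(x)=(1-a_n)f_{n-1}(x)+a_nK_n(x,X_n),\tag{1.2}$$

where $K_n(x,y)=h_n^{-p}K((x-y)/h_n)$. The choice $a_n=a/n$ is that of [16] and [17]. More general step sizes were considered by Mokkadem, Pelletier and Slaoui [19].

Our purpose is to find how far the theorem of [17] can be made uniform in $x$. Under the regularity conditions of Section 2, a band of exact asymptotic level under (1.1) exists if and only if the variance of the estimator is inflated by a factor of order $\log n$. This inflation is attained by suitable estimators of the form (1.2). Without it, the passage from discrete to general $\theta$, which is the contribution of [17], fails for the maximal deviation even when $N(t)$ is exactly $[\theta\tau(t)]$. Section 2 contains the statements and Section 3 the proofs.

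## 2. Main Results

Let $I=[0,1]^p$ and let $|\cdot|$ be the maximum norm. For a function $\varphi$, put $\|\varphi\|_J=\sup_J|\varphi|$ and $\|\varphi\|=\|\varphi\|_I$. Let $\mathfrak D$ be the class of twice continuously differentiable densities that are positive on $I$. We write $[\cdot]$ for the integer part. Put

$$\gamma_n=\prod_{j=2}^n(1-a_j),\quad b_n=\frac{a_n}{\gamma_nh_n^{p/2}},\quad v_n=\sum_{j=1}^nb_j^2,\quad B_n=\frac{v_n}{nb_n^2},\quad \rho_n=\frac{B_n}{\log n}.$$

For real $\tau$, $\rho_\tau$ means $\rho_{[\tau]}$. The following two conditions are assumed everywhere.

**Condition K\*:** $K$ is Lipschitz and vanishes outside $[-1/2,1/2]^p$, $\int K=1$, and $\int u_iK(u)\,du=0$ for $i=1,\dots,p$. We put $\kappa^2=\int K^2$.

**Condition H\*:**

(H\*1) $0<a_1\le1$, $0<a_n<1$ for $n\ge2$, and $na_n\to a\in(0,\infty)$.

(H\*2) $h_n$ is nonincreasing and regularly varying with index $-r/p$, where $p/(p+4)<r<1$.

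(H\*3) $\limsup\rho_n<1$.

For $x\in I$ the variance of $f_n(x)$ is asymptotic to $\sigma_n^2f(x)$, where

$$\sigma_n^2=\kappa^2\gamma_n^2v_n\sim a^2\kappa^2\,\frac{B_n}{nh_n^p}.\tag{2.1}$$

Thus $B_n$ measures the inflation of the variance.

**Example 1.** If $a_n=a/n$, conditions (H2) and (H3) of [17] imply $B_n\to\beta\in(0,\infty)$, so that $\rho_n\sim\beta/\log n\to0$. In particular, Condition H\* holds for the bandwidths $h_n=n^{-r/p}$, $\max\{p/(p+4),1-2a\}<r<1$, given there.

**Example 2.** Let $p/(p+4)<r<1$ and $\nu>0$, and take

$$a_n=\frac{1-r}{2n},\qquad h_n^p=n^{-r}(1+\log n)^{-\nu}.$$

Then $b_n^2$ is asymptotic to a constant times $n^{-1}(\log n)^\nu$. Hence $\rho_n\to1/(1+\nu)$, and Condition H\* holds. The same is true if $h_n^p=n^{-r}$ and $a_n=(1-r+\nu/\log n)/(2n)$ for large $n$.

We now define the norming constants. Put $R(x)=\kappa^{-2}\int K(u)K(u+x)\,du$. Let $\xi_1,\xi_2,\dots$ be independent continuous centred Gaussian fields on $R^p$ with $E\xi_j(x)\xi_j(y)=R((x-y)/h_j)$, and put $Y_n=\sum_{j\le n}b_j\xi_j$. Let $d_n$ be the $e^{-1}$-quantile of $\|Y_n\|/\sqrt{v_n}$, and let $\ell_n=(2r\log n)^{1/2}$. These constants do not involve $f$. The normalized maximal deviation is

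$$G_n=\ell_n\Big(\sup_{x\in I}\frac{|f_n(x)-f(x)|}{\sigma_n\sqrt{f(x)}}-d_n\Big).$$

Write $\Lambda(z)=\exp(-e^{-z})$ for the Gumbel law.

**Definition.** As in [17], positive integer-valued random variables $N(t)$, $t>0$, satisfy *Condition A* if (1.1) holds. We reserve the term *stopping rule* for a stopping time of $\mathcal F_n=\sigma(X_1,\dots,X_n)$ whose definition does not involve $f$.

**Theorem 1.** *Assume Conditions K\* and H\*.*

*(a) If $\liminf\rho_n>0$, then $G_{N(t)}\to\Lambda$ in law for every $f\in\mathfrak D$ and every $N(t)$ satisfying Condition A.*

*(b) Suppose $\liminf\rho_n=0$, and let $S\subset(0,\infty)$ be an uncountable Borel set. Then there are a nondecreasing $\tau(t)\to\infty$ and an $S$-valued random variable $\theta$ such that each $N(t)=[\theta\tau(t)]$ is a stopping rule and $G_{N(t)}\to+\infty$ in probability for every $f\in\mathfrak D$.*

The next theorem shows that "uncountable" cannot be omitted. It also identifies $\rho_\tau$ as the exact tolerance in the sample size.

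**Theorem 2.** *Assume Conditions K\* and H\*, and let $\tau(t)\to\infty$.*

*(a) Let $f\in\mathfrak D$, and let $\theta>0$ take countably many values. If*

$$\rho_{\tau(t)}^{-1}\Big(\frac{N(t)}{\theta\tau(t)}-1\Big)\to0\quad\text{in probability},$$

*then $G_{N(t)}\to\Lambda$ in law. This applies in particular to $N(t)=\max\{1,[\theta\tau(t)]\}$.*

*(b) Let $\tau(t)$ be positive integers, and let $\delta(t)>0$ satisfy $\delta(t)/\rho_{\tau(t)}\to\infty$. Then there are stopping rules with $\tau(t)\le N(t)\le(1+\delta(t))\tau(t)$ such that $G_{N(t)}\to+\infty$ in probability for every $f\in\mathfrak D$.*

No other choice of norming constants avoids the lower bound.

**Corollary.** *Assume Conditions K\* and H\*, and fix $f\in\mathfrak D$ and $\pi\in(0,1)$. There exist constants $\Delta_n$ such that*

$$P\big\{|f_{N(t)}(x)-f(x)|\le\Delta_{N(t)}\sqrt{f(x)}\ \text{ for all }x\in I\big\}\to\pi\tag{2.2}$$

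*for all stopping rules satisfying Condition A if and only if $\liminf B_n/\log n>0$. In that case $\Delta_n=\sigma_n(d_n+\Lambda^{-1}(\pi)/\ell_n)$, $n\ge2$, works for all $f\in\mathfrak D$, and every valid choice is of exact order $(nh_n^p)^{-1/2}\log n$.*

**Remark 1.** For a fixed sample size, the estimators of Example 1 give bands of order $(nh_n^p)^{-1/2}(\log n)^{1/2}$. An exact level under Condition A therefore costs a factor of order $(\log n)^{1/2}$ in width, and Example 2 attains this. The lower bound concerns bands of exact level around the estimators (1.2). It says nothing about conservative bands whose coverage tends to one.

**Remark 2.** In (2.2), $\sqrt f$ may be replaced by $|f_{N(t)}|^{1/2}$. Indeed, each of the two coverage events implies the other after $\Delta_n$ is multiplied by $1+O(\Delta_n)$, and $\ell_n^2\Delta_n\to0$.

**Remark 3.** Condition (H\*3) is automatic when $B_n=o(\log n)$. It is analogous to the weak correlation condition of Bovier and Hartung [8]. When $b_n^2$ is proportional to $1/n$ and $h_n=n^{-r/p}$, we have $\rho_n\to1$, and $Y_n$ is a discrete version of the log-correlated fields of Madaule [18], whose maxima have a randomly shifted Gumbel limit. We make no claim when (H\*3) fails.

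## 3. Proofs of the Theorems

Let $\mathfrak D_k$ consist of those $f\in\mathfrak D$ such that $f\ge1/k$ on $I$, and such that $f$ and its partial derivatives of orders one and two are bounded by $k$ within distance $1+h_1$ of $I$. These classes increase to $\mathfrak D$. The letters $c,C$ denote positive constants, which may depend on $k$ but not on $f\in\mathfrak D_k$. We write $\asymp$ for equality up to such constants. Estimates are asserted for large $n$.

Put

$$\lambda_n=\ell_n/\sqrt{v_n},\qquad\mu_n=d_n\sqrt{v_n}.$$

Since $\log(v_n/v_{n-1})\ge1/(nB_n)$, (H\*3) gives $\alpha\in(0,1)$ and $j_0$ such that

$$v_j/v_n\le(\log j/\log n)^{1+\alpha}\qquad(j_0\le j\le n).\tag{3.1}$$

In particular $v_n\to\infty$, so the index $2a+r-2$ of the regularly varying sequence $b_n^2$ is at least $-1$. By Karamata's theorem and the uniform convergence theorem [6], $B_n$ and $\rho_n$ are slowly varying, $B_n\ge c$, and

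$$\sum_{j\le n}b_j^2h_j^{-2}\le\frac{Cv_n}{B_nh_n^2},\qquad\lambda_n^2(v_j-v_i)\asymp\frac{j-i}{n\rho_n}\quad(n/3\le i\le j\le2n).\tag{3.2}$$

From $b_j^2\le Cv_j/j$ and (3.1) we get

$$\lambda_nb_j\le C(\log n)^{-\alpha/2}j^{-1/2}\log(2j)\qquad(1\le j\le n).\tag{3.3}$$

Taking $j=1$ shows that $\lambda_n\to0$.

The function $R$ vanishes for $|x|\ge1$, and

$$\tfrac14\min(|x|^2,1)\le1-R(x)\le C|x|^2.\tag{3.4}$$

To see this, note that $2\kappa^2(1-R(x))=\|K-K(\cdot+x)\|_{L^2}^2$. The upper bound follows because $K$ is Lipschitz. For the lower bound, take $i=\lceil1/|x|\rceil$ and use $\sqrt2\kappa=\|K-K(\cdot+ix)\|_{L^2}\le i\|K-K(\cdot+x)\|_{L^2}$.

Let $\Psi$ be the standard normal tail function. Its hazard rate $-\Psi'/\Psi$ is increasing, and lies between $u$ and $u+1$ at $u\ge0$. We shall use three known results. In the first two, $Z$ is a continuous centred Gaussian field.

**(I)** (Dudley's bound and Borell's inequality; see [1].) Suppose that on a cube $J$ of side $w$ we have $EZ(x)^2\le s^2$ and $E(Z(x)-Z(y))^2\le s^2|x-y|^2/g^2$, with $g\le w$. Then

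$$P\big\{\|Z\|_J>Cs\sqrt{1+\log(w/g)}+sz\big\}\le e^{-z^2/2}\qquad(z\ge0).$$

**(II)** For cubes $J_i$, $P\{\max_i\|Z\|_{J_i}\le u\}\ge\prod_iP\{\|Z\|_{J_i}\le u\}$ (Royen [21]). The function $u\mapsto\Psi^{-1}(P\{\|Z\|_J>u\})$ is concave for $u>0$ (Ehrhard [14]).

**(III)** (Chernozhukov, Chetverikov and Kato, [13, Proposition 2.1] combined with [12, Theorem 2].) Let $V$ be a sum of $n\ge4$ independent centred vectors in $R^d$, $d\ge3$, whose coordinates are bounded by $\varepsilon\le1/2$. Let $V'$ be a centred Gaussian vector with unit variances, whose covariances differ from those of $V$ by at most $\varepsilon$. Then

$$\sup_u\big|P\{|V|\le u\}-P\{|V'|\le u\}\big|\le C\varepsilon^{1/3}\log^{7/6}(dn/\varepsilon).$$

We begin with the Gaussian field. Suppressing the dependence on $n$, put $\ell=\ell_n$ and

$$m=[\exp\{(\log\log n)^2\}],\quad U=\frac{Y_n-Y_m}{\sqrt{v_n-v_m}},\quad g=h_n\sqrt{\rho_n},\quad w=h_m^{1/2}.$$

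Every negative power of $m$ tends to zero faster than any power of $1/\log n$. By (3.1) and (I),

$$\lambda_n^2v_m\log m\to0,\qquad\lambda_n\|Y_m\|\to0\ \text{ in probability}.\tag{3.5}$$

By (3.2) and (3.4), for $Z=U$ and for $Z=Y_n/\sqrt{v_n}$,

$$\ell^2E(Z(x)-Z(y))^2\le C|x-y|^2/g^2.\tag{3.6}$$

Keeping only the terms with $j>n/2$, we obtain in the same way

$$\ell^2\big(1-EU(x)U(y)\big)\ge c|x-y|^2/g^2\qquad(|x-y|<h_{[n/2]}).\tag{3.7}$$

The lower bound in the first lemma uses the truncated second moment method familiar from branching Brownian motion ([9], [8]).

**Lemma 1.** *Let $u=u_n\sim\ell$. The following hold for large $n$, with constants that do not depend on the sequence $u_n$.*

*(i) If $Z$ is $U$ or $Y_n/\sqrt{v_n}$, and $J$ is a cube of side $g$, then $P\{\|Z\|_J>u-z/\ell\}\le Ce^{2z}\Psi(u)$ for all $z\ge0$.*

*(ii) Let $Q=[0,w]^p$ and $\Theta=(w/g)^p\Psi(u)$. Then $c\min(\Theta,1)\le P\{\|U\|_Q>u\}\le C\Theta$.*

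**Proof.** The bound on the hazard rate gives $\Psi(u-z/\ell)\le e^{2z}\Psi(u)$ for $z\ge0$. Fix $x_0\in J$, and let $Z'$ be the residual of the regression of $Z$ on $Z(x_0)$. Then $Z'$ is independent of $Z(x_0)$, and $\|Z\|_J\le|Z(x_0)|+\|Z'\|_J$. The field $Z'$ vanishes at $x_0$ and satisfies (3.6), so (I) gives $E\exp(2\ell\|Z'\|_J)\le C$. Conditioning on $Z'$ proves (i). The upper bound in (ii) follows by covering $Q$ with cubes of side $g$.

For the lower bound put

$$t_j=\frac{v_j-v_m}{v_n-v_m},\qquad U_j=\frac{Y_j-Y_m}{\sqrt{v_n-v_m}}\qquad(m\le j\le n).$$

With $s=\log j/\log n$, (3.1) gives $t_j\le s^{1+\alpha}$. Since $p\log(1/h_j)\sim r\log j$, we can fix $s_0\in(0,1)$ so small that

$$\exp(t_ju^2)\le h_j^{-p/4}\qquad(m\le j\le n^{s_0}).\tag{3.8}$$

For $s\ge s_0$, convexity gives $1-s^{1+\alpha}\ge(1+c_0)(1-s)$ with some $c_0>0$. Fix $\varepsilon\in(0,1/4)$ with $(1-4\varepsilon)(1+c_0)r>(1+\varepsilon)(r+\varepsilon)$. Potter's bound $(h_j/h_n)^p\le2(n/j)^{r+\varepsilon}$ (see [6]) then yields

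$$\exp\{-(\tfrac12-2\varepsilon)(1-t_j)u^2\}\le C(h_n/h_j)^{p(1+\varepsilon)}\qquad(n^{s_0}<j\le n).\tag{3.9}$$

Let $\Gamma=Q\cap g\mathbb Z^p$. For $x\in\Gamma$, let $E_x$ be the event that $u<U(x)\le u+1/u$ and

$$U_j(x)-t_jU(x)\le D_j:=\frac1{\varepsilon u}+\varepsilon u\min(t_j,1-t_j)\qquad(m\le j\le n).$$

The left side is a Brownian bridge observed at the times $t_j$, and it is independent of $U(x)$. A bridge crosses the line with end heights $y_0,y_1>0$ with probability $e^{-2y_0y_1}$. So the barrier is violated with probability at most $2e^{-2}$, and $P(E_x)\asymp\Psi(u)$. We claim that

$$\sum_{y\in\Gamma}P(E_x\cap E_y)\le C\Psi(u)(1+\Theta).\tag{3.10}$$

If $|x-y|\ge h_m$, the two events are independent. These $y$ contribute at most $C\Psi(u)\Theta$.

If $|x-y|<h_{[n/2]}$, put $\varrho=EU(x)U(y)$. By (3.7),

$$P(E_x\cap E_y)\le P\{U(x)+U(y)>2u\}\le\Psi\big(u+u(1-\varrho)/4\big)\le\Psi(u)e^{-c|x-y|^2/g^2}.$$

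These $y$ contribute at most $C\Psi(u)$.

For each remaining $y$ there is $j$ with $m\le j<[n/2]$ and $h_{j+1}\le|x-y|<h_j$. The variable $U(y)-U_j(y)$ has variance $1-t_j$ and is independent of $E_x$. On $E_y$ it is at least $(1-t_j)u-D_j$. The exponential Chebyshev inequality with parameter $u$ gives

$$P(E_y\mid E_x)\le C\exp\{-(1-t_j)u^2/2+\varepsilon u^2\min(t_j,1-t_j)\}.$$

If $j\le n^{s_0}$, then by (3.8) this is at most $Cu\Psi(u)|x-y|^{-p/4}$. The sum over such $y$ is at most

$$Cu\Psi(u)g^{-p}h_m^{3p/4}=Cuh_m^{p/4}\Theta=o(\Theta).$$

If $j>n^{s_0}$, we use (3.9) together with $(1-t_j)u^2\ge c/\rho_n$, which follows from (3.2). The bound becomes $Ce^{-c/\rho_n}(h_n/|x-y|)^{p(1+\varepsilon)}$. Its sum over $|x-y|\ge h_n$ is at most $Ce^{-c/\rho_n}\rho_n^{-p/2}\le C$.

This proves (3.10). By the Cauchy–Schwarz inequality, $P(\bigcup_xE_x)\ge c\Theta/(1+\Theta)$. ∎

**Lemma 2.** *We have $\lambda_n(\|Y_n\|-\mu_n)\to\Lambda$ in law. Moreover, $d_n\sim\ell_n$ and $\Psi(d_n)\asymp g^p$.*

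**Proof.** Put $q(u)=P\{\|U\|_Q>u\}$ and $L=p\log(1/w)$, so that $L\to\infty$ and $L=o(\ell^2)$. The cube $I$ contains $(1+o(1))e^L$ translates of $Q$ at mutual distance at least $h_m$, and it is covered by $(1+o(1))e^L$ translates. Independence and (II) give, uniformly in $u$,

$$P\{\|U\|\le u\}=(1-q(u))^{(1+o(1))e^L}.\tag{3.11}$$

Define $u_0$ by $\Psi(u_0)=g^p$; then $u_0\sim\ell$. For fixed $z$ and large $n$, Lemma 1 gives $ce^{-z}\le e^Lq(u_0+z/\ell)\le Ce^{-z}$. Since $q$ is continuous by (II), there is $u^*=u_0+O(1/\ell)$ with $q(u^*)=e^{-L}$.

Lemma 1 also gives $q(u^*+yL/\ell)=e^{-(1+y+o(1))L}$ for fixed $y\in(-1,1)$. Hence the concave functions

$$\chi_n(y)=(2L)^{-1/2}\,\Psi^{-1}\big(q(u^*+yL/\ell)\big)$$

converge pointwise to $\sqrt{1+y}$ on $(-1,1)$. Comparison with chords of fixed length shows that $(\chi_n(y_n)-\chi_n(0))/y_n\to1/2$ whenever $0\ne y_n\to0$. Taking $y_n=z/L$, we get

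$$\Psi^{-1}\big(q(u^*+z/\ell)\big)=\Psi^{-1}(e^{-L})+\frac{z+o(1)}{\sqrt{2L}}.$$

As $\Psi^{-1}(e^{-L})\sim\sqrt{2L}$, this implies $e^Lq(u^*+z/\ell)\to e^{-z}$. By (3.11), $\ell(\|U\|-u^*)\to\Lambda$ in law. By (3.5), $U$ may be replaced here by $Y_n/\sqrt{v_n}$. Since $\Lambda(0)=e^{-1}$, it follows that $\ell(d_n-u^*)\to0$, which gives all the assertions. ∎

We turn to the estimator. Put

$$\zeta_j(x)=\frac{h_j^{p/2}\{K_j(x,X_j)-EK_j(x,X_j)\}}{\kappa\sqrt{f(x)}},\qquad W_n=\sum_{j\le n}b_j\zeta_j.$$

Solving (1.2) gives

$$\frac{f_n-f}{\gamma_n}=(1-a_1)(K-f)+\sum_{j\le n}\frac{a_j}{\gamma_j}\big(K_j(\cdot,X_j)-f\big).$$

Therefore

$$G_n=\lambda_n(\|W_n+e_n\|-\mu_n),$$

where $e_n$ is nonrandom and, by Taylor's formula, $\|e_n\|\le C+C\sum_{j\le n}b_jh_j^{2+p/2}$. The index of $h_j^{2+p/2}$ is less than $-1/2$, so (3.3) gives

$$\lambda_n\|e_n\|\le C(\log n)^{-\alpha/2}.\tag{3.12}$$

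On $I$, the function $\zeta_j$ is bounded by $Ch_j^{-p/2}$ and has Lipschitz constant at most $Ch_j^{-1-p/2}$. A change of variables gives

$$|E\zeta_j(x)\zeta_j(y)-R((x-y)/h_j)|\le Ch_j\qquad(x,y\in I).\tag{3.13}$$

Since $r<1$, (3.3) also gives

$$\lambda_nb_j\|\zeta_j\|\le C(\log n)^{-\alpha/2}\qquad(j\le n).\tag{3.14}$$

**Lemma 3.** *For each $k$ and $z$, $P\{G_n\le z\}\to\Lambda(z)$ uniformly in $f\in\mathfrak D_k$.*

**Proof.** Since $h_j^{-1}\le Cj$, the function $\lambda_nW_i$ has Lipschitz constant at most $Ci^2(\log n)^{-\alpha/2}$ for $i\le n$. Apply Bernstein's inequality on the grid of mesh $m^{-2}$. By (3.5) and (3.14),

$$E\lambda_n\|W_m\|\le C\lambda_n\sqrt{v_m\log m}+C(\log n)^{-\alpha/2}\log m\to0.$$

Let $\Gamma'$ be the grid of mesh $n^{-2}$ in $I$. Using (3.12), we obtain

$$G_n=\lambda_n\big(\|W_n-W_m\|_{\Gamma'}-\mu_n\big)+o_P(1).$$

Likewise $\lambda_n(\|Y_n\|-\|Y_n-Y_m\|_{\Gamma'})\to0$ in probability. This follows from (3.5), (3.6) and (I), applied with $s=1/n$ to the increments of $\ell U$ in each cell of the grid.

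Finally, apply (III) to the restrictions of $(W_n-W_m)/\sqrt{v_n-v_m}$ and $U$ to $\Gamma'$. The $j$th summand is bounded by $C(jh_j^p)^{-1/2}$, and by (3.13) the covariances differ by at most $Ch_m$. So we may take $\varepsilon=m^{-c}$, and the bound in (III) tends to zero. Lemma 2 completes the proof. ∎

The next two lemmas show that $G_n$ moves on the time scale $n\rho_n$. That a strongly concentrated Gaussian maximum is sensitive to small perturbations is a general principle; see Chatterjee [11]. Here we need the exact scale.

**Lemma 4.** *Let $f\in\mathfrak D$, and let $n'\ge n$ satisfy $(n'-n)/(n\rho_n)\to0$. Then $\max_{n\le j\le n'}|G_j-G_n|\to0$ in probability.*

**Proof.** By (3.2), $\omega=\lambda_n^2(v_{n'}-v_n)\to0$, and $\lambda_j/\lambda_n\to1$ uniformly for $n\le j\le n'$. We first show that

$$\max_{n\le j\le n'}\lambda_n|\mu_j-\mu_n|\to0.\tag{3.15}$$

Take any sequence $j=j_n\in[n,n']$. Evaluating $Y_j$ at a maximizer of $|Y_n|$ gives $\lambda_n\|Y_j\|\ge\lambda_n\|Y_n\|-O_P(\sqrt\omega)$. Here and below we choose the lexicographically first maximizer, which is measurable. By Lemma 2, $\liminf\lambda_n(\mu_j-\mu_n)\ge0$.

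For the other direction, cover $I$ by at most $Cg^{-p}$ cubes $J\subset I$ of side $g$. The variables $\Xi_J=\lambda_n\|Y_j-Y_n\|_J$ have a common law and are independent of $Y_n$. For $\varepsilon>0$, (I) with $s^2=C\omega$ gives $E[e^{2\Xi_J};\Xi_J>\varepsilon]\to0$. By Lemmas 1(i) and 2,

$$\begin{aligned}P\{\|Y_n\|\le\mu_n,\ \|Y_j\|>\mu_n+\varepsilon/\lambda_n\}&\le\sum_JP\{\Xi_J>\varepsilon,\ \|Y_n\|_J>\mu_n-\Xi_J/\lambda_n\}\\&\le Cg^{-p}\Psi(d_n)\,E[e^{2\Xi_J};\Xi_J>\varepsilon]\to0.\end{aligned}$$

Thus $\liminf P\{\|Y_j\|\le\mu_n+\varepsilon/\lambda_n\}\ge e^{-1}$. Lemma 2 at the index $j$ now gives $\limsup\lambda_n(\mu_j-\mu_n)\le\varepsilon$. This proves (3.15).

Put $H_j=\lambda_n(\|W_j\|-\mu_n)$. Let $n\le T\le T'\le n'$ be stopping times, and let $x^*$ maximize $|W_T|$. Then

$$H_{T'}\ge H_T-\lambda_n|W_{T'}(x^*)-W_T(x^*)|=H_T-o_P(1),\tag{3.16}$$

because $\lambda_n(W_{T'}(x^*)-W_T(x^*))$ is a sum of martingale differences with second moment at most $C\omega$.

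In particular $H_{n'}\ge H_n-o_P(1)$. By Lemma 3, (3.12) and (3.15), both $H_n$ and $H_{n'}$ tend to $\Lambda$ in law. So the mean of $\arctan H_{n'}-\arctan H_n$ tends to zero, and so does the mean of its negative part. By tightness, $H_{n'}-H_n\to0$ in probability.

Now let $T$ be the first $j\in[n,n']$ with $|H_j-H_n|>\varepsilon$, and $T=n'$ if there is none. Two applications of (3.16) give

$$H_n-o_P(1)\le H_T\le H_{n'}+o_P(1).$$

Hence $\max_j|H_j-H_n|\to0$ in probability. By (3.12) and (3.15), $G_j=(\lambda_j/\lambda_n)H_j+o(1)$ uniformly in $j$, and the lemma follows. ∎

To construct rules that do not involve $f$, we need an observable version of $G_n$. Let $\tilde f_n$ be the nonrecursive kernel estimator with kernel $K$ and bandwidth $n^{-1/(p+4)}$. Taylor's formula and Bernstein's inequality on a grid give the standard bound

$$E\|\tilde f_n-f\|\le Cn^{-2/(p+4)}(\log n)^{1/2}\qquad(f\in\mathfrak D_k).$$

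Define $\tilde G_n$ like $G_n$, with $\tilde f_n$ in place of $f$, and put $\tilde G_n=0$ if $\tilde f_n$ is not positive on $I$. The sequence $\sigma_n$ is regularly varying with index $-(1-r)/2>-2/(p+4)$, and $\|f_n-f\|=O_P(\ell_n\sigma_n)$ by Lemma 3. Hence

$$\tilde G_n-G_n\to0\quad\text{in probability, uniformly on }\mathfrak D_k.\tag{3.17}$$

Put $n^-=n-[n\rho_n/2]$. We call $n_1<\dots<n_l$ *spaced* if $n_{i-1}\le n_i^-$ for $2\le i\le l$.

**Lemma 5.** *For every $k$ and $\eta>0$ there are $l$ and $n_0$ with the following property. Let $n_1<\dots<n_l$ be spaced, with $n_1\ge n_0$. Let $T$ be the first $n_i$ with $\tilde G_{n_i}>k+1$, and $T=n_l$ if there is none. Then $P\{G_T\le k\}\le\eta$ for all $f\in\mathfrak D_k$.*

**Proof.** Fix $z\ge k+2$ with $\Lambda(-z)<\eta/3$. By (3.2), $\lambda_n^2(v_n-v_{n^-})\asymp1$. By Lemma 2 and regular variation, $\Psi(d_n)\asymp\Psi(d_{n^-})$, so $d_n-d_{n^-}=O(1/\ell_n)$. Therefore

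$$\lambda_n|\mu_n-\mu_{n^-}|\le\ell_n|d_n-d_{n^-}|+C\lambda_n^2(v_n-v_{n^-})\le C.$$

Let $x^*$ maximize $|W_{n^-}+e_{n^-}|$, and let $\varsigma=\pm1$ be the sign of $W_{n^-}+e_{n^-}$ there. By (3.12), on the event $\{G_{n^-}>-z\}$ we have

$$G_n\ge-C(z+1)+\varsigma\lambda_n\big(W_n(x^*)-W_{n^-}(x^*)\big).$$

Given $\mathcal F_{n^-}$, the last term is a sum of independent centred variables. They are uniformly small by (3.14), and their total variance is at least $c$ by (3.13). The Berry–Esseen theorem gives $c_1>0$ such that, for large $n$ and all $f\in\mathfrak D_k$,

$$P\{G_n>z\mid\mathcal F_{n^-}\}\ge c_1\quad\text{on }\{G_{n^-}>-z\}.$$

Choose $l>3/(c_1\eta)$. Put $F_0=\Omega$ and $F_i=\{G_{n_1}\le z,\dots,G_{n_i}\le z\}$. Since $F_{i-1}\in\mathcal F_{n_i^-}$,

$$P(F_{i-1})-P(F_i)\ge c_1\big(P(F_l)-P\{G_{n_i^-}\le-z\}\big).$$

Summing over $i$ and using Lemma 3, we get $P(F_l)\le2\eta/3$ when $n_0$ is large. By (3.17) we may also assume $P\{\max_i|\tilde G_{n_i}-G_{n_i}|\ge1\}\le\eta/3$. Outside these two events, $\tilde G_T>k+1$ and $G_T>k$. ∎

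**Proof of Theorems 1(a) and 2(a).** We follow the partition argument of [7] and [17]. Fix $\varepsilon,\eta>0$ and put

$$D_n(\delta)=\max\{|G_j-G_n|:n\le j\le(1+\delta\rho_n)n\}.$$

By Lemma 4 and a diagonal argument, there is $\delta\in(0,1)$ with $\limsup_nP\{D_n(\delta)>\varepsilon/2\}\le\eta$.

For fixed $i$, the variable $G_n$ differs from $\lambda_n(\|W_n-W_i\|-\mu_n)$ by at most a nonrandom $o(1)$, and the latter sequence is independent of $\mathcal F_i$. For any $A\in\mathcal F$, we have $P(A\mid\mathcal F_i)\to P(A\mid X_1,X_2,\dots)$ in $L^1$. Letting first $n$ and then $i$ tend to infinity, we obtain for every $z$

$$P(\{G_n\le z\}\cap A)\to\Lambda(z)P(A),\qquad\limsup_nP(\{D_n(\delta)>\varepsilon\}\cap A)\le\eta P(A).\tag{3.18}$$

Suppose that there are finitely many disjoint events $A_i$ of total probability at least $1-\eta$, and nonrandom integers $n_i=n_i(t)\to\infty$, such that

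$$P\big(A_i\cap\{N(t)\notin[n_i,(1+\delta\rho_{n_i})n_i]\}\big)\to0\quad\text{for each }i.\tag{3.19}$$

By (3.18), all limit points of $P\{G_{N(t)}\le z\}$ then lie between $\Lambda(z-\varepsilon)-2\eta$ and $\Lambda(z+\varepsilon)+2\eta$. It therefore suffices to arrange (3.19).

In Theorem 1(a), choose $\chi>1$ with $\chi^4<1+\delta\liminf\rho_n$. Take $A_i=\{\chi^i\le\theta<\chi^{i+1}\}$ and $n_i=[\chi^{i-1}\tau]$, with $i$ in a large finite set of integers. Then (3.19) follows from Condition A.

In Theorem 2(a), take $A_i=\{\theta=s_i\}$ for finitely many values $s_i$ of $\theta$, and $n_i=[(1-\delta\rho_\tau/3)s_i\tau]$. Since $\rho_{n_i}\sim\rho_\tau$ and $\tau\rho_\tau\to\infty$, we have $(1+\delta\rho_{n_i})n_i\ge(1+\delta\rho_\tau/4)s_i\tau$ for large $t$. So (3.19) holds again. The last assertion of Theorem 2(a) also follows from $\tau\rho_\tau\to\infty$. ∎

**Proof of Theorem 2(b).** For each $k$, take $l$ and $n_0$ from Lemma 5 with $\eta=1/k$, and put $n_i=[(1+2\rho_\tau)^i\tau]$ for $1\le i\le l$. As $t\to\infty$ with $k$ fixed,

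$$\rho_{n_i}\sim\rho_\tau,\qquad n_{i-1}/n_i\le1-(2/3-o(1))\rho_\tau,\qquad n_l\le(1+3^l\rho_\tau)\tau.$$

Hence there are $t^{(k)}\uparrow\infty$ such that, for $t\ge t^{(k)}$, these integers are spaced, exceed $n_0$, and lie in $[\tau,(1+\delta(t))\tau]$. Let $N(t)$ be the corresponding rule $T$ for $t^{(k)}\le t<t^{(k+1)}$, and let $N(t)=\tau(t)$ for $t<t^{(1)}$. Every $f\in\mathfrak D$ lies in $\mathfrak D_k$ for all large $k$, so $G_{N(t)}\to\infty$ in probability. ∎

**Proof of Theorem 1(b).** An uncountable Borel set contains a nonempty compact perfect set, so we may assume that $S$ is one. We construct finite sets $S_k\subset S$, numbers $\tau_k$ and $\varepsilon_k$, and $S_k$-valued variables $\theta_k$ that depend only on the first $[\tau_k\max S]$ observations. Start with a constant $\theta_0\in S$, $S_0=\{\theta_0\}$, $\tau_0=0$ and $\varepsilon_0=1$.

At stage $k$, take $l$ and $n_0$ from Lemma 5 with $\eta=1/(k\,\#S_{k-1})$. For each $s\in S_{k-1}$ choose points $s_1<\dots<s_l$ of $S$ within $\varepsilon_{k-1}/2$ of $s$. Let $S_k$ be the set of all the points chosen. Since $\rho_n$ is slowly varying and $\liminf\rho_n=0$, there is a real $\tau_k\ge k$ such that:

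* for each $s\in S_{k-1}$, the integers $[s_1\tau_k]<\dots<[s_l\tau_k]$ are spaced and exceed $n_0$;
* $[\tau_k\min S]>\tau_{k-1}\max S$;
* $s'\tau_k$ is not an integer for any $s'\in S_k$.

Let $T_s$ be the rule of Lemma 5 for the integers attached to $s$. On $\{\theta_{k-1}=s\}$ put $N_k=T_s$, and put $\theta_k=s_i$ when $T_s=[s_i\tau_k]$. By the second property, $\theta_{k-1}$ is known before any of these integers is reached. Thus $N_k=[\theta_k\tau_k]$ is a stopping rule, and

$$P\{G_{N_k}\le k\}\le\sum_{s\in S_{k-1}}P\{G_{T_s}\le k\}\le1/k\qquad(f\in\mathfrak D_k).\tag{3.20}$$

By the third property, we can choose $0<\varepsilon_k\le\varepsilon_{k-1}/2$ such that $[y\tau_k]=[s'\tau_k]$ whenever $s'\in S_k$ and $|y-s'|\le\varepsilon_k$. This ends stage $k$.

Since $|\theta_{k+1}-\theta_k|\le\varepsilon_k/2$, the limit $\theta=\lim\theta_k$ exists, belongs to $S$, and satisfies $|\theta-\theta_k|\le\varepsilon_k$. Therefore $[\theta\tau_k]=N_k$ for every $k$. Put $\tau(t)=\tau_k$ for $k-1<t\le k$. The assertion follows from (3.20). ∎

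**Proof of the Corollary.** With $z_n=\ell_n(\Delta_n/\sigma_n-d_n)$, the event in (2.2) is $\{G_{N(t)}\le z_{N(t)}\}$ whenever $N(t)\ge2$. Applied to nonrandom sample sizes, (2.2) and Lemma 3 force $z_n\to\Lambda^{-1}(\pi)$. For any such sequence, (2.2) holds by Theorem 1(a) if $\liminf\rho_n>0$. If $\liminf\rho_n=0$, the rules of Theorem 1(b) satisfy Condition A and make the probability in (2.2) tend to zero. Finally, by Lemma 2 and (2.1),

$$\Delta_n\sim\sigma_n\ell_n\sim a\kappa\,(2r\rho_n)^{1/2}\,(nh_n^p)^{-1/2}\log n,$$

which gives the stated order. ∎
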